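\documentclass[preprint]{siamltex}
\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\newtheorem{remark}{Remark}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\K}{K}
\DeclareMathOperator{\factor}{factor}
\DeclareMathOperator{\md}{mod}
\DeclareMathOperator{\sech}{sech}
\newcommand{\D}{\mathbb{D}}

\begin{document}

\title{Zolotarev's degree equation and FEAST filters for an unknown spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case convergence factor of the FEAST eigensolver depends on a rational filter and on a spectral gap. A Zolotarev filter is tuned to one gap, which is seldom known. We ask how many poles a single filter needs to attain a prescribed factor at every gap in a range. For monotone prescriptions bounded away from~$1$, we show that the least degree is an explicit integral of the Gr\"otzsch modulus. The error is at most of the order of the logarithm of the smallest prescribed factor, however narrow the gaps become. This holds both for arbitrary rational filters and for positive quadrature rules on the unit circle, and it extends Zolotarev's degree equation to variable tolerances. Among the rules on the circle we also find one with least mean cost for a uniformly distributed gap parameter, in the limit of many nodes. In that model Gauss quadrature is within $12\%$ of optimal, while the trapezoid and Zolotarev rules have infinite mean cost.
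\end{abstract}

\section{Introduction}

The FEAST method \cite{Pol09} computes the eigenpairs of a Hermitian definite pencil $(A,B)$ with eigenvalues in a search interval, here $(-1,1)$, by subspace iteration with a rational matrix function $r(B^{-1}A)$; see \cite{TP14}. Suppose that the wanted eigenvalues lie in $[-G,G]$ and that those not captured by the search space have modulus at least $G^{-1}$. G\"uttel, Polizzi, Tang, and Viaud \cite{GPTV} measure the quality of the filter $r$ by the worst-case convergence factor
\begin{equation}\label{eq:factor}
 \factor(r,G)=\frac{\max_{|z|\ge 1/G}|r(z)|}{\min_{|z|\le G}|r(z)|},\qquad z\in\mathbb R\cup\{\infty\}.
\end{equation}
They compare the Gauss and trapezoid rules with a rule built from Zolotarev's approximant of the sign function, and find the last one superior for a range of gap parameters $G$. In that comparison \cite[\S5]{GPTV} the Zolotarev rule is retuned for each $G$, although, as they point out, $G$ is unknown in practice.

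A user has to commit to one filter, and what matters then is its whole \emph{profile} $G\mapsto\factor(r,G)$. Which profiles can be achieved with a given number of poles? Let $\mu$ denote the Gr\"otzsch modulus, and let $f$ be nondecreasing on $[0,G_*]$ with values in $(0,q]$, where $G_*,q<1$. We prove that the least degree of a rational function whose profile stays below $f$ is
\begin{equation}\label{eq:intro}
 \int_0^{G_*}\mu(f(G))\,\d\frac{1}{\mu(G^2)}\;+\;O\bigl(\mu(f(0))\bigr),
\end{equation}
with an implied constant that depends on $q$ alone. For constant $f$ the integral is $\mu(f)/\mu(G_*^2)$, which is the classical degree equation for Zolotarev's third problem \cite{Akh90}. The same formula, with another integrand, holds for positive quadrature rules on the unit circle. The error term does not depend on $G_*$, and its order cannot be improved in \eqref{eq:intro}.

Most earlier work fixes the gap. Kollnig, Bientinesi, and Di Napoli \cite{KBD} minimize \eqref{eq:factor} numerically for given $G$, and observe that the Zolotarev rule is not the minimizer. Chen and Li \cite{CL} relate the corresponding problem for discs to Zolotarev's third problem. Lower bounds by condenser capacities go back to Gonchar \cite{Gon69}, and the projectively invariant viewpoint used below is developed by Bogatyr\"ev \cite{Bog}.

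For variable tolerances, the basic tool is Newman's inequality \cite{New64}. The closest work we know is that of Levin and Saff \cite{LS99}, who use weighted Green potentials to decide when sequences $p_n(x)/p_n(-x)$ can decrease geometrically with a given rate function. The qualitative obstruction to one sequence of filters being optimal for all gaps belongs to this circle of ideas. The link between a tolerance and the density of poles on a logarithmic scale is explained in \cite{TNW}, and for power weights there are results finer than ours \cite{Gan76,Sta03}. The bound from Newman's inequality is linear in $\log(1/f)$. With $G_*=\tanh(T/2)$, it falls short of \eqref{eq:intro} by an amount that grows linearly in $T$. For factors near $10^{-2}$ and large $T$ it accounts for only about $77\%$ of the degree. Our main step is a nonlinear inequality that recovers the remainder.

Section~\ref{sec:filters} introduces the two classes of filters. In Section~\ref{sec:constr} we construct filters from their critical values, and in Section~\ref{sec:sum} we prove the matching lower bound. The degree formula follows in Section~\ref{sec:degree}. Section~\ref{sec:unknown} applies these ideas to a gap known only to lie in a range, and to a random gap.

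\section{Filters and moduli}\label{sec:filters}

\subsection{Two classes of filters}
Let $\mathcal A$ be the class of all rational functions with complex coefficients. Let $\mathcal C$ be the class of \emph{circle rules}
\[
 r(z)=\frac12+\frac12\sum_{j=1}^{2m}\omega_j\frac{z_j+z}{z_j-z},\qquad \omega_j>0,\quad |z_j|=1,
\]
whose distinct nonreal nodes form conjugate pairs with equal weights. For a real pencil, such a rule costs $m$ shifted solves per vector. The Gauss and trapezoid rules on the unit circle belong to $\mathcal C$. So does the Zolotarev rule of \cite{GPTV}, because the zeros and poles of Zolotarev's sign approximant interlace on the imaginary axis. We write $\D$ for the open unit disc.

\begin{lemma}\label{lem:blaschke}
The circle rules of degree $2m$ are the functions $r=1/(1+\Phi)$, where $\Phi$ is a real Blaschke product of degree $2m$ with $\Phi(\pm1)=1$. They satisfy $r(1/z)=1-r(z)=\Phi(z)/(1+\Phi(z))$.
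\end{lemma}
\begin{proof}
The function $s=2r-1$ has positive real part in $\D$ and is imaginary on the circle. Hence $\Phi=(1-s)/(1+s)$ is a Blaschke product. The values $s(\pm1)$ are both real and imaginary, so they vanish. The converse is the Herglotz representation of $(1-\Phi)/(1+\Phi)$. The last claim follows from $\Phi(1/z)=1/\Phi(z)$.
\end{proof}

\subsection{Moduli}
The modulus of a ring domain conformally equivalent to $1<|w|<e^M$ is $M$. For $0<k<1$, the modulus of $\D\setminus[0,k]$ is
\[
 \mu(k)=\frac{\pi}{2}\,\frac{\K(\sqrt{1-k^2})}{\K(k)},
\]
where $\K$ is the complete elliptic integral. This function is decreasing, and \cite[Ch.~5]{AVV}
\begin{equation}\label{eq:mu}
 \mu\Bigl(\frac{2\sqrt k}{1+k}\Bigr)=\frac{\mu(k)}2,\qquad
 \mu(k)\,\mu\Bigl(\frac{1-k}{1+k}\Bigr)=\frac{\pi^2}2,\qquad
 0<\mu(k)-\log\frac1k<\log4 .
\end{equation}
In particular $\md(\D\setminus[-c,c])=\mu(c^2)/2$.

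By the modulus of two disjoint closed arcs of $\mathbb R\cup\{\infty\}$ we mean that of their complement in the sphere. It is M\"obius invariant and decreases when the arcs grow. For $w_1<w_2<w_3<w_4$, the arcs $[w_1,w_2]$ and $[w_3,w_4]$ have modulus
\begin{equation}\label{eq:cross}
 2\mu\Bigl(\sqrt{X/(1+X)}\Bigr),\qquad X=\frac{(w_2-w_1)(w_4-w_3)}{(w_3-w_2)(w_4-w_1)}.
\end{equation}

We measure gaps in two ways, by $t\ge0$ with $G=\tanh(t/2)$ and by
\[
 \kappa(G)=1/\mu(G^2),\qquad \kappa(0)=0 .
\]
The map $x=(1+z)/(1-z)$ sends $[-G,G]$ to $[e^{-t},e^t]$ and $\{|z|\ge1/G\}$ to $[-e^t,-e^{-t}]$. By \eqref{eq:mu} we have $\kappa=\mu(e^{-2t})/\pi^2$, and hence
\begin{equation}\label{eq:kappat}
 0\le\kappa-2t/\pi^2\le(\log 4)/\pi^2 .
\end{equation}

\section{A construction based on critical values}\label{sec:constr}

The Blaschke product of a Zolotarev rule oscillates between two fixed values. We let these values move apart, and use a capacity estimate to locate the points where they are attained.

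We need a theorem of Davis \cite{Dav57}. Given $n-1\ge2$ real numbers that alternately increase and decrease strictly, there is a real polynomial of degree $n$ with simple real critical points at which it takes these values, in this order. It is unique up to an increasing affine change of variable.

\begin{theorem}\label{thm:constr}
Let $I(G)\subset(-1,1)$, $0\le G\le G_*<1$, be an increasing family of nondegenerate compact intervals, and put $M(G)=2\md(\D\setminus I(G))$. There is an even real Blaschke product $\Phi$ with $\Phi(\pm1)=1$ such that $\Phi([-G,G])\subset I(G)$ for all $G\le G_*$ and
\[
 \deg\Phi\le\int_0^{G_*}M\d\kappa+2+4\log\frac{M(0)}{M(G_*)} .
\]
\end{theorem}
\begin{proof}
Write $I[s]$ and $M[s]$ for $I$ and $M$ as functions of $s=\kappa(G)$, extended as constants beyond $s_*=\kappa(G_*)$. Define
\[
 s_0=s_1=0,\qquad s_{k+1}=s_k+2/M[s_{k-1}]\quad(k\ge1),
\]
and let $m\ge1$ be the least index with $s_{m+1}\ge s_*$. For $0\le k\le m$ let $y_k$ be the right endpoint of $I[s_k]$ if $m-k$ is even, and the left endpoint otherwise. The interval $Y_k$ between $y_{k-1}$ and $y_k$ satisfies $I[s_{k-1}]\subset Y_k\subset I[s_k]$.

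Let $p$ be a polynomial of degree $2m$ with critical values $y_{m-1},\dots,y_1,y_0,y_1,\dots,y_{m-1}$; for $m=1$ take $p(x)=y_0+x^2$. By uniqueness we may assume that $p$ is even. Its leading coefficient is positive. All its critical values lie in $\D$, so $p^{-1}(\D)$ is a Jordan domain, symmetric about both axes. Let $\psi$ map $\D$ conformally onto this domain with $\psi(0)=0<\psi'(0)$. Then $\Phi=p\circ\psi$ is an even real Blaschke product of degree $2m$ with $\Phi(\pm1)=1$. Its critical points in $\D$ are $\pm c_k$, where $0=c_0<\dots<c_{m-1}$ and $\Phi(c_k)=y_k$. Define $c_m\in(c_{m-1},1)$ by $\Phi(c_m)=y_m$.

The imaginary part of $\Phi$ vanishes on $(-1,1)$ and on one transversal curve through each critical point. By the maximum principle these curves are disjoint and end on the unit circle. They cut the upper half-disc into $2m$ cells. On the other hand, the two open half-discs contain no critical values, so their preimages have $4m$ components in all, each mapped conformally. Hence $\Phi$ maps each cell conformally onto a half-disc.

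Fix $1\le k\le m$. Let $h$ be harmonic in $\D\setminus[-c_k,c_k]$, equal to $0$ on the slit and to $1$ on the circle. Its Dirichlet integral over the upper half-disc is $2\pi\kappa(c_k)$. For $1\le j\le k$, transplant $h$ by $\Phi$ from either of the cells above $\pm[c_{j-1},c_j]$. The result vanishes on $Y_j$ and equals $1$ on the semicircle. By reflection and Dirichlet's principle, its Dirichlet integral is at least
\[
 \pi/\md(\D\setminus Y_j)\ge2\pi/M[s_{j-1}].
\]
Adding the contributions of these $2k$ cells gives
\[
 \kappa(c_k)\ge\sum_{j=1}^k 2/M[s_{j-1}]=s_{k+1}.
\]
This also holds for $k=0$, and it shows that $c_m\ge G_*$. If $z\le G_*$ lies in $[c_{k-1},c_k]$, then $\kappa(z)\ge s_k$, and so $\Phi(z)\in Y_k\subset I[s_k]\subset I(z)$. This proves the inclusions.

Finally, $s_m<s_*$ and $M$ is nonincreasing. Using $x\ge1+\log x$ we obtain
\[
 \int_0^{s_*}M[s]\d s\ge 2\sum_{k=1}^{m-1}\frac{M[s_{k+1}]}{M[s_{k-1}]}
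 \ge2(m-1)-4\log\frac{M(0)}{M(G_*)},
\]
which is the bound on the degree.
\end{proof}

\section{A nonlinear sum rule}\label{sec:sum}

We now show that no rational function does much better. For a constant tolerance one may compose the function with a condenser potential and apply Green's formula. In our problem the condenser changes with $t$, and its potential has square-root singularities at the moving endpoints. We avoid differentiating these singularities by letting the endpoints move holomorphically. The following form of Green's formula will be used.

\begin{lemma}\label{lem:green}
Let $\chi\ge0$ be smooth with compact support in $\mathbb R$. Let $U$ be bounded and subharmonic near $\{t+i\theta:t\in\operatorname{supp}\chi,\ 0\le\theta\le\pi\}$, and harmonic near the part where $\theta=\pi$. Then
\[
 \int\chi(t)\bigl[U(t+i\pi)-U(t)\bigr]\d t\le
 \pi\int\chi(t)\,\partial_\theta U(t+i\pi)\d t+\int\chi''(t)\int_0^\pi\theta\,U(t+i\theta)\d\theta\d t .
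\]
\end{lemma}
\begin{proof}
For smooth $U$, integrate by parts in $\iint\chi(t)\,\theta\,\Delta U\d\theta\d t\ge0$. In general use radial mollifications of $U$. They decrease pointwise to $U$ and agree with it near $\theta=\pi$.
\end{proof}

\begin{theorem}\label{thm:sum}
Let $M_*>0$, and let $M:[0,T]\to[M_*,\infty)$ be nonincreasing. Let $R$ be a real rational function of degree at most $n$. Suppose that for $0<t\le T$ the arcs $R([e^{-t},e^t])$ and $R([-e^t,-e^{-t}])$ are disjoint and have modulus at least $M(t)$. Then
\[
 \frac2{\pi^2}\int_0^TM(t)\d t\le n+C\,M(0),
\]
where $C$ depends only on $M_*$.
\end{theorem}
\begin{proof}
All implied constants depend only on $M_*$. Put $M_0=M(0)$. We may assume that $T\ge2$.

\emph{Step 1: Normalization.}
After a real M\"obius transformation of the values, $R(-1)=0$ and $R(1)=\infty$. Write $R=P/Q$ with coprime real polynomials. The sets
\[
 I(t)=R([-e^t,-e^{-t}]),\qquad J(t)=(1/R)([e^{-t},e^t])
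\]
are compact intervals which contain $0$ and increase with $t$. The modulus of $I(t)$ and $1/J(t)$ is continuous and tends to infinity as $t\to0$. Let $t_0\le T$ be the largest $t$ at which it is at least $M_0$. For $t\le t_0$ replace both intervals by those at $t_0$. If $t_0=T$, first enlarge $I(T)$ until the modulus equals $M_0$. The intervals are still nested, they contain the original ones, and their modulus now lies between $M(t)$ and $M_0$.

Let $N=\lfloor T\rfloor-1$. For integers $|k|\le N$ put
\[
 I_k=I(|k|+1)=[-a_{1k},a_{2k}],\qquad J_k=J(|k|+1)=[-b_{1k},b_{2k}],
\]
and let $M_k$ be the modulus of $I_k$ and $1/J_k$. Then
\begin{equation}\label{eq:riemann}
 \sum_{|k|\le N}M_k\ge2\int_2^TM\d t\ge2\int_0^TM\d t-4M_0 .
\end{equation}
Disjointness implies $a_{1k}b_{1k}<1$ and $a_{2k}b_{2k}<1$. The cross ratio in \eqref{eq:cross} is
\[
 X_k=\frac{|I_k||J_k|}{(1-a_{1k}b_{1k})(1-a_{2k}b_{2k})},
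\]
and $M_k\ge M_*$ gives $X_k\le X_*$ with $X_*$ depending only on $M_*$. For $\nu=1,2$ it follows that $a_{\nu k}b_{\nu k}\le|I_k||J_k|\le X_*(1-a_{\nu k}b_{\nu k})$. Hence
\begin{equation}\label{eq:sep}
 |I_k||J_k|\le X_*,\qquad \frac1{1+X_*}\le1-uv\le1+X_*\quad(u\in I_k,\ v\in J_k).
\end{equation}
Put $\lambda_k=\log(|I_k||J_k|)$. By \eqref{eq:mu}, \eqref{eq:cross} and \eqref{eq:sep}, $\lambda_k=-M_k+O(1)$. Since $\lambda_k$ increases with $|k|$,
\begin{equation}\label{eq:tv}
 |\lambda_k|=O(M_0),\qquad\sum_k|\lambda_k-\lambda_{k-1}|=O(M_0).
\end{equation}

\emph{Step 2: Equilibrium measures.}
The condenser $(I_k,1/J_k)$ has the potential
\[
 H(w)=\int\log|w-u|\d\sigma_k(u)-\int\log|1-wu|\d\tau_k(u),
\]
where $\sigma_k$ and $\tau_k$ are probability measures on $I_k$ and $J_k$. It is constant on each plate, and the two constants differ by $M_k$. Thus for all $w\in I_k$ and $v\in J_k$,
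\begin{equation}\label{eq:equil}
 M_k=\int\log\frac{|1-uv|}{|w-u|}\d\sigma_k(u)+\int\log\frac{|1-uw|}{|v-u|}\d\tau_k(u).
\end{equation}
The complex derivative of $H$ is a constant multiple of
\[
 [(w+a_{1k})(w-a_{2k})(1+b_{1k}w)(1-b_{2k}w)]^{-1/2}.
\]
Parametrize $I_k$ by $u_k(\xi)=-a_{1k}(1-\xi)+a_{2k}\xi$, and let $\alpha$ be the arcsine distribution on $[0,1]$. Then $\sigma_k$ is the image of $g_k\d\alpha$, where the probability density $g_k$ is proportional to $[(1+b_{1k}u_k)(1-b_{2k}u_k)]^{-1/2}$. The intervals are nested, so
\[
 |b_{\nu k}u_k-b_{\nu,k-1}u_{k-1}|\le|e^{\lambda_k}-e^{\lambda_{k-1}}|\le X_*|\lambda_k-\lambda_{k-1}|.
\]
Together with \eqref{eq:sep} this gives, uniformly in $\xi$,
\begin{equation}\label{eq:dens}
 g_k=O(1),\qquad g_k-g_{k-1}=O(|\lambda_k-\lambda_{k-1}|).
\end{equation}
The same holds for the parametrization $v_k(\xi)$ of $J_k$ and the density $h_k$ of $\tau_k$.

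\emph{Step 3: Holomorphic endpoints.}
Let $\eta\in(0,1)$ be small, depending only on $M_*$. Divide the nonnegative indices, and separately the negative ones, into blocks of consecutive integers on which $\lambda_k$ varies by at most $\eta$. By \eqref{eq:tv}, $O(M_0)$ blocks suffice. We describe a block $k_0\le k\le k_1$ of nonnegative indices. The others are treated by the reflection $(k,\zeta)\mapsto(-k,-\zeta)$.

In the spirit of Beurling's majorant of the sign function, put
\[
 S(\zeta)=1+\tfrac12\tanh(\zeta/4)\bigl(1-\tanh(\zeta/4)\bigr).
\]
On the real line $S\ge0$, and $S\ge1$ on $[0,\infty)$. For $|\mathrm{Im}\,\zeta|\le4$ the function $S$ is holomorphic and differs from the indicator function of $\mathrm{Re}\,\zeta\ge0$ by $O(e^{-|\mathrm{Re}\,\zeta|/2})$. For $\nu=1,2$ define
\[
 \hat a_\nu(\zeta)=a_{\nu k_0}+\sum_{j=k_0+1}^{k_1}(a_{\nu j}-a_{\nu,j-1})\,S(\zeta-j+1),
\]
and put $\hat u(\zeta,\xi)=-\hat a_1(\zeta)(1-\xi)+\hat a_2(\zeta)\xi$. Define $\hat v(\zeta,\xi)$ in the same way from the intervals $J_k$. For $k$ in the block let
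\[
 \delta_k=\sum_{j=k_0+1}^{k_1}(\lambda_j-\lambda_{j-1})e^{-|k-j|/2},\qquad
 \Omega_k=\{|\mathrm{Re}\,\zeta-k|<1,\ |\mathrm{Im}\,\zeta|<4\}.
\]
Then $\delta_k\le\eta$, and $\sum_k\delta_k=O(M_0)$ over all blocks. We have $0\le a_{\nu j}-a_{\nu,j-1}\le e^\eta|I_k|(\lambda_j-\lambda_{j-1})$, and therefore
\begin{equation}\label{eq:close}
 \hat u(\zeta,\xi)=u_k(\xi)+O(\delta_k|I_k|),\qquad
 \hat v(\zeta,\xi)=v_k(\xi)+O(\delta_k|J_k|)\qquad(\zeta\in\Omega_k).
\end{equation}
Moreover, the sign properties of $S$ give
\begin{equation}\label{eq:cover}
 I_k\subset\hat u(t,[0,1]),\qquad J_k\subset\hat v(t,[0,1])\qquad(t\in\Omega_k\cap\mathbb R).
\end{equation}

\emph{Step 4: Local potentials.}
On $\Omega_k$ define the subharmonic functions
\begin{align*}
 U_k(\zeta)&=\int\log\bigl|P(-e^\zeta)-\hat u(\zeta,\xi)Q(-e^\zeta)\bigr|\,g_k(\xi)\d\alpha(\xi),\\
 V_k(\zeta)&=\int\log\bigl|Q(e^\zeta)-\hat v(\zeta,\xi)P(e^\zeta)\bigr|\,h_k(\xi)\d\alpha(\xi).
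\end{align*}
For small $\eta$, \eqref{eq:close} shows that $(P-\hat uQ)/(|P|^2+|I_k|^2|Q|^2)^{1/2}$ has the form $c+d\xi$, with $|c|+|d|$ bounded above and away from zero. The logarithm of its modulus is therefore bounded in $L^1(\alpha)$. The same applies to $V_k$, so
\begin{equation}\label{eq:size}
\begin{aligned}
 U_k(\zeta)&=\tfrac12\log\bigl(|P|^2+|I_k|^2|Q|^2\bigr)(-e^\zeta)+O(1),\\
 V_k(\zeta)&=\tfrac12\log\bigl(|Q|^2+|J_k|^2|P|^2\bigr)(e^\zeta)+O(1).
\end{aligned}
\end{equation}
If $k-1$ and $k$ lie in different blocks, it follows that $U_k-U_{k-1}=O(1+|\lambda_k-\lambda_{k-1}|)$ on $\Omega_k\cap\Omega_{k-1}$. If they lie in the same block, they share the function $\hat u$. The $L^1$ bound, \eqref{eq:dens} and $\int(g_k-g_{k-1})\d\alpha=0$ then give $U_k-U_{k-1}=O(|\lambda_k-\lambda_{k-1}|)$. The same holds for $V_k$, and hence
\begin{equation}\label{eq:overlap}
 \sum_k\ \sup_{\Omega_k\cap\Omega_{k-1}}\bigl(|U_k-U_{k-1}|+|V_k-V_{k-1}|\bigr)=O(M_0).
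\end{equation}

Next let $|t-k|<1$, and put $w=R(-e^t)\in I_k$ and $v=1/R(e^t)\in J_k$. Note that $P(e^t)$ and $Q(-e^t)$ are nonzero. By \eqref{eq:sep} and \eqref{eq:close}, $1-\hat u(t+i\pi,\xi)v$ is within $O(\delta_k)$ of $1-u_k(\xi)v$. For small $\eta$ its real part is therefore bounded away from zero. Thus $U_k$ is harmonic near $t+i\pi$, and
\begin{equation}\label{eq:top}
 U_k(t+i\pi)=\log|P(e^t)|+\int\log|1-uv|\d\sigma_k(u)+O(\delta_k).
\end{equation}
Since $P$ is real, the Cauchy--Riemann equations give
\begin{equation}\label{eq:flux}
 \partial_\theta U_k(t+i\pi)=-A_k'(t),\qquad
 A_k(t)=\int\arg\bigl(1-\hat u(t+i\pi,\xi)/R(e^t)\bigr)g_k\d\alpha=O(\delta_k).
\end{equation}

On the real axis, \eqref{eq:cover} provides $\xi_0\in[0,1]$ with $w=\hat u(t,\xi_0)$. Put $\tilde w=u_k(\xi_0)\in I_k$, so that $\tilde w-w=O(\delta_k|I_k|)$. Both $\hat u$ and $u_k$ are affine in $\xi$, which implies
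\[
 w-\hat u(t,\xi)=(1+O(\delta_k))\,(\tilde w-u_k(\xi)).
\]
The error here is relative, so the logarithmic singularity does no harm:
\begin{equation}\label{eq:bottom}
 U_k(t)=\log|Q(-e^t)|+\int\log|\tilde w-u|\d\sigma_k(u)+O(\delta_k).
\end{equation}

The analogues of \eqref{eq:top}--\eqref{eq:bottom} hold for $V_k$. In them $P(e^t)$ and $Q(-e^t)$ are interchanged, $\tau_k$ replaces $\sigma_k$, $w$ replaces $v$, and a point $\tilde v\in J_k$ with $\tilde v-v=O(\delta_k|J_k|)$ replaces $\tilde w$. By \eqref{eq:sep}, we may replace $v$ by $\tilde v$ in \eqref{eq:top}, and $w$ by $\tilde w$ in its analogue, at a cost of $O(\delta_k)$. The terms with $P$ and $Q$ cancel in the sum, and \eqref{eq:equil} yields
\begin{equation}\label{eq:jump}
 (U_k+V_k)(t+i\pi)-(U_k+V_k)(t)=M_k+O(\delta_k).
\end{equation}

\emph{Step 5: Summation.}
Fix a smooth $\chi\ge0$ with compact support in $(-1,1)$ whose integer translates $\chi_k=\chi(\cdot-k)$ sum to $1$. Then $\int\chi=1$. Apply Lemma~\ref{lem:green} to $U_k+V_k$ and $\chi_k$. By \eqref{eq:flux} and an integration by parts, the term with the normal derivative is $O(\delta_k)$. Using \eqref{eq:jump} and summing over $k$, we find
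\begin{equation}\label{eq:summed}
 \sum_{|k|\le N}M_k\le\sum_{|k|\le N}\int\chi_k''W_k\d t+O(M_0),\qquad
 W_k(t)=\int_0^\pi\theta\,(U_k+V_k)(t+i\theta)\d\theta .
\end{equation}
On $[k-1,k]$ we have $\chi_{k-1}''+\chi_k''=0$. So by \eqref{eq:overlap} the range $|t|\le N$ contributes $O(M_0)$ to the right-hand side.

For the two remaining unit intervals put
\[
 Z=\tfrac12\log(|P|^2+|I_N|^2|Q|^2),\qquad\Lambda(t)=\frac1\pi\int_0^\pi Z(e^{t+i\theta})\d\theta .
\]
The function $Z$ is subharmonic, satisfies $Z(\bar x)=Z(x)$, and grows at most like $n\log|x|$. Its circular mean $\Lambda$ is therefore convex with slopes in $[0,n]$. By \eqref{eq:size} and \eqref{eq:tv},
\[
 U_{\pm N}(t+i\theta)=Z(e^{t+i(\pi-\theta)})+O(1),\qquad
 V_{\pm N}(t+i\theta)=Z(e^{t+i\theta})-\log|I_N|+O(M_0).
\]
The weights $\pi-\theta$ and $\theta$ add up to $\pi$, so $W_{\pm N}=\pi^2\Lambda+\mathrm{const}+O(M_0)$. Let $\Xi=\sum_{|k|\le N}\chi_k$, which has values in $[0,1]$ and equals $1$ on $[-N,N]$. The two end intervals contribute
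\[
 \pi^2\int\Xi''\Lambda\d t+O(M_0)=\pi^2\int\Xi\d\Lambda'+O(M_0)\le\pi^2n+O(M_0).
\]
Combining this with \eqref{eq:riemann} and \eqref{eq:summed} completes the proof.
\end{proof}

\section{The degree formula}\label{sec:degree}

We associate with the two classes of filters the functions
\[
 M_{\mathcal A}(f)=\mu(f),\qquad M_{\mathcal C}(f)=2\mu\Bigl(\frac{2f}{1+f}\Bigr).
\]
As $f\to0$ they behave like $\log(4/f)$ and $2\log(2/f)$, respectively.

\begin{theorem}\label{thm:main}
Let $0<G_*<1$ and $0<q<1$, and let $f:[0,G_*]\to(0,q]$ be nondecreasing. For $\mathcal F\in\{\mathcal A,\mathcal C\}$, let $n_{\mathcal F}(f)$ be the least degree of a filter $r\in\mathcal F$ with $\factor(r,G)\le f(G)$ for all $0<G\le G_*$. Put $M(G)=M_{\mathcal F}(f(G))$ and $D=\int_0^{G_*}M\d\kappa$. Then
\[
 D-C\,M(0)\;\le\;n_{\mathcal F}(f)\;\le\;D+2+4\log\frac{M(0)}{M(G_*)},
\]
where $C$ depends only on $q$. In particular, $n_{\mathcal F}(f)/D\to1$ whenever $D/M(0)\to\infty$ with $q$ fixed.
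\end{theorem}
\begin{proof}
We begin with the upper bound. For $\mathcal A$, apply Theorem~\ref{thm:constr} with $I=[-\sqrt f,\sqrt f]$, for which $2\md(\D\setminus I)=\mu(f)$. The filter $r=1/\Phi$ has modulus at least $f^{-1/2}$ on $[-G,G]$ and at most $f^{1/2}$ for $|z|\ge1/G$.

For $\mathcal C$, take $I=[-f/(1+2f),f]$. Its endpoints have pseudohyperbolic distance $2f/(1+f)$, so $2\md(\D\setminus I)=M_{\mathcal C}(f)$. By Lemma~\ref{lem:blaschke}, $r=1/(1+\Phi)$ is a circle rule. With $\varepsilon=f/(1+f)$ it satisfies $|r-1|\le\varepsilon$ on $[-G,G]$ and $|r|\le\varepsilon$ for $|z|\ge1/G$. Its factor is thus at most $\varepsilon/(1-\varepsilon)=f$.

For the lower bound let $G_*=\tanh(T/2)$. The function $M$ is nonincreasing, so it is a superposition of indicator functions of initial intervals with total weight $M(0)$. Hence \eqref{eq:kappat} gives
\[
 0\le D-\frac2{\pi^2}\int_0^TM\d t\le\frac{\log4}{\pi^2}M(0),
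\]
and it suffices to apply Theorem~\ref{thm:sum} in the variable $x=(1+z)/(1-z)$.

Let $r\in\mathcal A$ have degree $n$ and profile below $f$. Let $R$ be the real rational function of degree at most $2n$ that equals $|r|^2$ on the real line. Its two arcs are contained in $[0,b^2]$ and $[a^2,\infty]$, where $b/a=\factor(r,G)\le f$. By \eqref{eq:cross} their modulus is at least $2\mu(f)$. Theorem~\ref{thm:sum}, applied with $2n$ and $2M$, gives the claim.

For $r\in\mathcal C$ take $R=2r-1$. By Lemma~\ref{lem:blaschke} the arcs are $[a,b]$ and $[-b,-a]$ with $0<a<b$, and
\[
 \factor(r,G)=\frac{\max\{|1-a|,|b-1|\}}{1+a}.
\]
If this is at most $f$, then $a\ge(1-f)/(1+f)$ and $b\le1+f+fa$. These inequalities imply $b/a\le(1+3f)/(1-f)$. By \eqref{eq:cross} the modulus is $2\mu((b-a)/(b+a))\ge M_{\mathcal C}(f)$, as required.
\end{proof}

\begin{remark}
The order of the error term cannot be improved. The filter $z^{-n}$ has profile $G^{2n}$. Take $G_*=1/2$ and $f(G)=\max\{G,G_0\}^{2n}$, so that $n_{\mathcal A}(f)\le n$. By \eqref{eq:mu},
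\[
 D\ge n\int_{G_0}^{1/2}(1/\kappa-\log4)\d\kappa .
\]
This exceeds $2n$ for a small fixed $G_0$, while $M(0)=O(n)$.
\end{remark}

\begin{remark}
The proof also treats Zolotarev's fourth problem with a variable tolerance. Suppose that a real rational function is to approximate the sign function within $E(t)$ for $e^{-t}\le|x|\le e^t$ and all $t\le T$, where $E$ is positive, nondecreasing and at most $q<1$. The least degree then obeys the bounds of Theorem~\ref{thm:main} with $M=2\mu(E)$. Indeed, Theorem~\ref{thm:sum} applies directly, and $2r-1$ is such an approximant for the circle rule constructed with $f=E/(2-E)$.
\end{remark}

\begin{remark}
The filter $1/\Phi$ has its poles inside the search interval, where the shifted systems can be singular. The class $\mathcal A$ should thus be read as a benchmark. For small factors, restricting to circle rules roughly doubles $D$.
\end{remark}

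\section{Choosing a rule when the gap is unknown}\label{sec:unknown}

\subsection{A range of gaps}
Let $f_m(G)$ be the factor at $G$ of the Zolotarev rule of degree $2m$ tuned to $G$. It equals $E/(2-E)$, where the error $E$ of the sign approximant satisfies $\mu(E)=m\mu(G^2)$ \cite{Akh90}. In our notation,
\begin{equation}\label{eq:zolo}
 M_{\mathcal C}(f_m(G))=2m/\kappa(G).
\end{equation}
We can now determine the price of matching all these rules with a single one.

\begin{corollary}\label{cor:price}
Let $0<G_0<G_1<1$ and $f_m(G_1)\le q<1$, and put $L=\log(\kappa(G_1)/\kappa(G_0))$. Let $2m'$ be the least degree of a circle rule $r$ with $\factor(r,G)\le f_m(G)$ for all $G\in[G_0,G_1]$. Then
\[
 m(1+L)-C\,m\,\mu(G_0^2)\le m'\le m(1+L)+1+2L,
\]
where $C$ depends only on $q$.
\end{corollary}
\begin{proof}
Profiles are nondecreasing, so the requirement is that of Theorem~\ref{thm:main} with $G_*=G_1$ and $f(G)=f_m(\max\{G,G_0\})$. By \eqref{eq:zolo} we have $M(0)=2m\mu(G_0^2)$, $M(0)/M(G_1)=e^L$, and $D=2m(1+L)$.
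\end{proof}

As $G_0\to1$ we have $\mu(G_0^2)\to0$, and with $\Delta_j=1-G_j$ the price becomes
\[
 1+L=1+\log\frac{\log(4/\Delta_1)}{\log(4/\Delta_0)}+o(1).
\]
A Zolotarev rule tuned to the narrowest gap needs the multiple $e^L$ instead before $f_{m'}(G_1)\le f_m(G_0)$. The gaps tabulated in \cite{GPTV} run from $G_0=0.98$ to $G_1=0.99998$, where $L\approx0.836$. One circle rule with $m'\le76$ therefore matches the tuned rules with $m=40$ over this entire range. The corresponding Zolotarev rule has $m'=93$.

\subsection{A random gap}
For a sequence of circle rules $r_m$ of degree $2m$ define
\[
 \varphi(G)=\liminf_{m\to\infty}\frac1m\log^+\frac1{\factor(r_m,G)},\qquad
 \mathrm{cost}=\int_0^1\frac{\d G}{\varphi(G)} .
\]
Asymptotically, reducing the error by $\varepsilon$ takes $\log(1/\varepsilon)/\varphi(G)$ solves per vector in the worst case. The cost is the mean of the coefficient of $\log(1/\varepsilon)$ for uniformly distributed $G$. Note that the limit in $m$ is taken before the mean. In this regime the linear theory suffices, and the optimum can be found exactly.

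\begin{theorem}\label{thm:random}
\begin{enumerate}
\item[(i)] Every sequence of circle rules has cost at least $1$.
\item[(ii)] Cost $1$ is attained by $r_m=1/(1+\Phi_m)$, where $\Phi_m(z)=\prod_{j=1}^{2m}(z-a_j)/(1-a_jz)$, $a_j=\tanh(t_j/2)$, and
\[
 F(t_j)=\frac{2j-1}{4m},\qquad F(t)=\frac12+\frac{\tanh(t/2)+\tanh(t/4)}4 .
\]
\item[(iii)] The Gauss rule with $m$ nodes on each semicircle has cost less than $1.12$.
\item[(iv)] The trapezoid rule on the unit circle has infinite cost. So has the Zolotarev rule, for every sequence $G_m$ of tuning parameters.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\beta$ be the maximum of $|\Phi|$ on $[-G,G]$. Lemma~\ref{lem:blaschke} gives
\begin{equation}\label{eq:beta}
 \beta\le\factor(r,G)\le\beta\,\frac{1+\beta}{1-\beta}.
\end{equation}
Let $\mathcal K(t)=\log\coth(|t|/2)$. Its Fourier transform is $(\pi/\omega)\tanh(\pi\omega/2)$, and its integral is $\pi^2/2$. If $x_j$ are the zeros of $\Phi$ in the variable $x$, then
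\begin{equation}\label{eq:newman}
 -\log|\Phi(\tanh(t/2))|=\sum_j\log\Bigl|\frac{e^t+\bar x_j}{e^t-x_j}\Bigr|\le\sum_j\mathcal K(t-\log|x_j|),
\end{equation}
with equality for real zeros. The integrated form of \eqref{eq:newman} is Newman's inequality.

(i) Use \eqref{eq:beta} and \eqref{eq:newman} at $\pm t$, integrate, and apply Fatou's lemma. This gives
\[
 \int_0^1\varphi(G)\frac{2\d G}{1-G^2}\le\frac{\pi^2}2 .
\]
By the Cauchy--Schwarz inequality,
\[
 \frac{\pi^2}2=\Bigl(\int_0^1\sqrt{\frac2{1-G^2}}\d G\Bigr)^2\le\frac{\pi^2}2\cdot\mathrm{cost}.
\]

(ii) The Fourier transform of $F'$ is
\[
 \frac12\Bigl(\frac{\pi\omega}{\sinh\pi\omega}+\frac{2\pi\omega}{\sinh2\pi\omega}\Bigr)=\frac{\pi\omega}2\,\frac{\coth(\pi\omega/2)}{\cosh\pi\omega}.
\]
Hence $\mathcal K*F'$ has transform $(\pi^2/2)\sech\pi\omega$, that is, $(\mathcal K*F')(t)=(\pi/4)\sech(t/2)$. The empirical measures of the $t_j$ converge weakly to $F'\d t$. Their convolutions with the bounded Lipschitz function $\min\{\mathcal K,\ell\}$ therefore converge locally uniformly. Let $\ell\to\infty$, and use \eqref{eq:beta} and the equality in \eqref{eq:newman}. We obtain
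\[
 \varphi(G)\ge\frac\pi2\sech(t/2)=\frac\pi2\sqrt{1-G^2}.
\]
The cost is thus at most $1$.

(iii) The rule applies Gauss--Legendre quadrature on $[0,\pi]$ and $[\pi,2\pi]$ to the function $e^{i\theta}/(2\pi(e^{i\theta}-z))$. For $z\in[-G,G]$ its poles have real parts in $\pi\mathbb Z$ and imaginary parts at least $y=\log(1/G)$. They avoid the interior of the Bernstein ellipses of both intervals with parameter $e^g$, where
\[
 \pi\cosh g=y+\sqrt{y^2+\pi^2},\qquad\text{that is,}\qquad y=\frac\pi2\sinh g\tanh g .
\]
The classical error bound for analytic integrands \cite[Ch.~19]{Tre13} gives $r_m-1=O(e^{-2mg'})$ uniformly on $[-G,G]$ for each $g'<g$. Hence $\varphi\ge2g$.

The Taylor coefficients of $(g^2\cosh g-\sinh^2g)/g^4$ are nonpositive after the constant term, and this function is positive at $g=2$. So $\sinh g\tanh g\le g^2$ for $g\le2$. It follows that $1/g\le\max\{\sqrt{\pi/(2y)},1/2\}$, where the second entry is the larger only for $y>2\pi$. Therefore
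\[
 \mathrm{cost}\le\int_0^\infty\frac{e^{-y}}{2g}\d y\le\frac\pi{2\sqrt2}+\frac{e^{-2\pi}}4<1.12 .
\]

(iv) Suppose that along a subsequence all zeros of $\Phi_m$ lie in $[-G',G']$ with $G'<1$. For $G>G'$, \eqref{eq:beta} gives
\[
 \varphi(G)\le2\log\frac{1-GG'}{G-G'}=O(1-G)\qquad(G\to1),
\]
and the cost is infinite. This covers the trapezoid rule, for which $\Phi_m=z^{2m}$. The Zolotarev rule takes the value $1$ at $2m$ points of $[-G_m,G_m]$, so it is also covered unless $G_m\to1$. In the remaining case we use that $z=0$ is an equioscillation point. By \cite[\S4]{GPTV}, $|1-r_m(0)|\ge e^{-m\mu(G_m^2)}$. Thus $|\Phi_m(0)|\ge e^{-o(m)}$, and $\varphi$ vanishes identically.
\end{proof}

\section*{Summary and future work}
We have shown that Zolotarev's degree equation has a local form: each increment $\d\kappa$ of the gap scale costs $M\d\kappa$ poles, where $M$ is the modulus of the tolerance required there. For monotone tolerances bounded away from $1$, the total is correct up to $O(M(0))$. This determines the price of not knowing a narrow gap. The average-case comparison offers one explanation for the good performance of Gauss quadrature, despite its weakness at very small gaps.

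Some questions remain. The constant in Theorem~\ref{thm:sum} is not explicit, and we do not know whether its error term can be reduced to $O(1+\log(M(0)/M_*))$. The lower bound in Theorem~\ref{thm:main} is informative only when $D$ is large compared with $M(0)$; otherwise Newman's inequality should be used. Finally, our results concern the factor \eqref{eq:factor} in exact arithmetic, and the new rules have not been tested in an implementation of FEAST.

\end{document}
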